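# Transferable Attacks Reveal Linearly Transferable Hidden Features in Norm-Bounded Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples built against one network often affect another, and the features of one network often serve another task. Existing theory links these phenomena through an affine head on the *output* of the source model. We prove a link through its *hidden neurons*. The source may have any width and any weights, provided that its depth and spectral norms are bounded and its activations are smooth or non-degenerate ReLUs. The data must have a density and satisfy a Poincaré inequality. We consider all $\ell_2$ gradient attacks of bounded radius and total step size.

We show that the source contains a bounded number of neurons with the following property. For every sufficiently smooth Lipschitz target, on all but an $\eta$-fraction of inputs, the normalized squared effect of any such attack on the target is at most $\eta$ plus the gradient energy of the target that an affine head on those neurons explains. The leading constant, one, is optimal. When the target is instead any network of the same kind as the source, we bound the cosine between their attacks by a canonical correlation between boundedly many of their neurons. For smooth activations we also give an explicit bound in terms of one pair of neurons. No constant depends on the width or the input dimension. The main conclusion fails if one singular value of the first layer is allowed to grow.

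## 1 Introduction

A trained network can pass two things to another task. Its features can be reused under a new head (Yosinski et al., 2014), and its adversarial examples can be reused against another model (Goodfellow et al., 2015; Papernot et al., 2016). The second phenomenon is commonly attributed to shared features (Ilyas et al., 2019). Liang et al. (2020) asked whether one can therefore infer knowledge transferability from adversarial transferability.

They introduced two scores. The score $\tau_1$ is the squared cosine between the attacks on two models. The score $\tau_2$ measures how well a fixed linear map relates the resulting changes in output. They proved that if both are large, then an affine function of the source output matches the gradient of the target, up to terms involving second singular values.

Their experiments point to something that this theory does not cover. The attacks are computed from the output of the source, but the new head is attached to its hidden features. The transfer can also be weak, with $\tau_1$ near $0.07$ for face attributes.

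Attack directions alone give no guarantee for a head on the output. Under Gaussian inputs, $\cos x_1$ and $x_1$ have $\tau_1=1$, yet neither is of any use as a linear predictor of the other. A guarantee from attack directions must therefore use the way in which the source computes its output.

We show that bounded depth and bounded spectral norms supply such a guarantee. Under these restrictions, and a Poincaré inequality for the data, the backpropagated signal cannot concentrate on entirely different neurons for different inputs. After a bounded number of neurons are set aside, the remaining gradient fields have almost constant inner products. What an attack does at one typical input is then reproduced by one linear probe on average over the data.

Our contributions, under the assumptions of Section 3, are the following.

- **A sharp bound through the hidden layers.** For sufficiently smooth targets, adversarial transferability is at most the knowledge transferability of boundedly many source neurons, up to any prescribed error (Theorem 1). Neither $\tau_2$ nor a singular value ratio appears, and multi-step attacks of finite radius are covered. Theorem 2 converts the bound into prediction loss.
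- **Shared features between two networks.** For two norm-bounded networks, the cosine between their attacks is at most a sparse canonical correlation, up to any prescribed error (Theorem 3). For smooth activations, the effect of a transferred attack is at most an explicit constant times the largest mean gradient inner product between a source neuron and a target neuron (Theorem 4).
- **Limits.** Examples show that the hidden layers, the norm bound and the smoothness of the target are all needed in Theorem 1 (Section 4).

## 2 Related Work

**Knowledge transferability** from intermediate layers is well documented. Linear probes recover many concepts from hidden activations (Alain & Bengio, 2016), often from few neurons (Gurnee et al., 2023), and different models contain correlated units (Dravid et al., 2023). Evci et al. (2022) train a linear head on a sparse selection of features from all layers, which is the kind of head studied here. The linear representation hypothesis has been formalized by Park et al. (2024) and studied through architectural constraints (Saurez et al., 2026) and training dynamics (Yang et al., 2026). Bangachev et al. (2026) use it to explain alignment between models. We derive linear decodability from attack transfer, with no assumption about training.

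**Adversarial transferability** has been related to gradient alignment by Tramèr et al. (2017) and Demontis et al. (2019), and compared empirically with layerwise similarity (arXiv:2612.15845). The closest results are those of Liang et al. (2020) and their extension in Liang et al. (2021). The latter expresses the gradient matching distance exactly, using the output changes along all $n$ singular directions. Both analyze linearized attacks and place the head on the function that is attacked. We know of no earlier width-independent guarantee that passes from attacks on the output of a deep network to affine heads on its hidden neurons.

**Concentration and regularity** provide our tools. Applying the Poincaré inequality to an inner product of gradients is the idea behind second-order Poincaré inequalities (Chatterjee, 2009). Liu et al. (2020) control Hessians of wide networks by the largest backpropagated entry. Separating a few influential variables from a regular remainder is familiar for polynomials (De & Servedio, 2014; Kane, 2017). Our selection of a scale by pigeonhole follows the strong regularity lemma of Alon et al. (2000).

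## 3 Adversarial Transferability vs. Hidden-Layer Transferability

We first fix the model class and state the problem. Subsection 3.1 defines the attacks, Subsection 3.2 gives the main results, and Subsection 3.3 gives a bound with explicit constants.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Expectations are over $x\sim\mathcal D$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For $f:\mathbb R^n\to\mathbb R^d$, the gradient $\nabla f(x)$ is an $n\times d$ matrix. We call $f$ *$\beta$-smooth* if $\|\nabla f(x)-\nabla f(x')\|\le\beta|x-x'|$ for all $x,x'$. The *gradient inner product* and *gradient energy* are
$$\mathcal E(f,f')=\mathbb E\,\mathrm{tr}(\nabla f^\top\nabla f'),\qquad \mathcal E(f)=\mathcal E(f,f).$$

**Setting.** Throughout, $\mathcal D$ has a density on $\mathbb R^n$ and satisfies the Poincaré inequality
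$$\mathrm{Var}(F)\le\mathcal E(F)\quad\text{for every Lipschitz }F:\mathbb R^n\to\mathbb R.\tag{1}$$
Any finite Poincaré constant can be made one by rescaling the input. Examples include the standard Gaussian and its 1-Lipschitz images that have a density.

**Definition 1** (Norm-Bounded Network). *Let $B\ge1$. An $(L,B)$-network has neurons $i=1,\dots,N$ in layers $\ell(i)\in\{1,\dots,L\}$. Its pre-activations $z$ and activations $a$ satisfy*
$$z=Ux+Wa+b,\qquad a_i=\sigma_i(z_i),$$
*where $\|U\|,\|W\|\le B$ and $W_{ij}=0$ unless $\ell(j)<\ell(i)$. Each neuron is of one of two types:*

- *smooth: $|\sigma_i'|\le1$ and $\sigma_i'$ is $B$-Lipschitz;*
- *non-degenerate ReLU: $\sigma_i(t)=\max(t,0)$, and $\Pr(|z_i|\le t)\le Bt$ for all $t>0$.*

*The output consists of designated coordinates of $z$.*

The number of neurons and the biases are unrestricted. For an ordinary multilayer network, the norm condition says that every weight matrix has spectral norm at most $B$. Convolutions and skip connections are allowed. Network gradients are those computed by backpropagation, with ReLU derivative $0$ at $0$. They equal the true gradients almost everywhere.

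**Knowledge transferability.** Let $f_S:\mathbb R^n\to\mathbb R^m$ be a source network and $f_T:\mathbb R^n\to\mathbb R^d$ a target model. A set $\mathbb I$ of neurons supplies the features $\phi_{\mathbb I}=(z_i,a_i)_{i\in\mathbb I}$. A *probe on $\mathbb I$* is a scalar affine function of $\phi_{\mathbb I}$. As in Liang et al. (2020; 2021), we first compare models through their gradients:
$$\mathrm{Know}(\mathbb I)=\mathcal E(f_T)-\min_{g\text{ affine}}\mathcal E(f_T-g\circ\phi_{\mathbb I}).$$
This is the gradient energy of the target that the best affine head explains.

**Problem 1.** *Suppose that attacks computed from the output of $f_S$ affect $f_T$. Must $\mathrm{Know}(\mathbb I)$ be correspondingly large for a small set $\mathbb I$ of source neurons?*

### 3.1 Adversarial Transferability

Fix a radius $\epsilon>0$ and a step budget $V\ge1$.

**Definition 2** (Gradient Attack). *The set $\mathbb A_f(x)$ consists of all $\delta$ with $|\delta|\le\epsilon$ that can be written as a finite sum*
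$$\delta=\epsilon\sum_\nu\nabla f(x_\nu)u_\nu,\qquad |x_\nu-x|\le\epsilon,\qquad\sum_\nu|u_\nu|\le V.$$

Projection onto a Euclidean ball only rescales a perturbation. Hence this class contains $\ell_2$ projected gradient attacks (Madry et al., 2018) started at $x$, with any loss and any number of steps within the budget.

The virtual adversarial attack (Miyato et al., 2018), in the form used by Liang et al., is $\epsilon v_f(x)$, where $v_f(x)$ is a top left singular vector of $\nabla f(x)$. It belongs to $\mathbb A_f(x)$ whenever $\|\nabla f(x)\|\ge1/V$. Their angle score is $\tau_1(x)=\langle v_{f_S}(x),v_{f_T}(x)\rangle^2$.

**Definition 3** (Adversarial Transferability). *The adversarial transferability at $x$ is*
$$\mathrm{Adv}(x)=\sup_{\delta\in\mathbb A_{f_S}(x)}\frac{|f_T(x+\delta)-f_T(x)|^2}{\epsilon^2}.$$

Our main structural result says that inner products of attacks at a single typical input are gradient inner products of sparse probes.

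**Proposition 1.** *For every $\eta\in(0,1)$ there are $k<\infty$ and $\beta>0$, depending only on $L,B,m,\epsilon,V,\eta$, such that every $(L,B)$-network $f$ with $m$ outputs has a set $\mathbb I$ of at most $k$ neurons with the following property.*

*Let $h:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and $\beta$-smooth. With probability at least $1-\eta$ over $x$, for all $\epsilon v_1,\epsilon v_2\in\mathbb A_f(x)$ there are probes $F_1,F_2$ on $\mathbb I$ such that, for $i,j\in\{1,2\}$,*
$$|\mathcal E(F_i,F_j)-\langle v_i,v_j\rangle|\le\eta,\qquad|\mathcal E(F_i,h)-\langle v_i,\nabla h(x)\rangle|\le\eta.$$
*If $f$ consists of two disconnected networks and $\epsilon v_i$ is an attack on one of them, then $F_i$ uses only neurons of that network.*

### 3.2 Adversarial Transferability Indicates Hidden-Layer Transferability

**Theorem 1.** *For every $\eta\in(0,1)$ there are $k<\infty$ and $\beta>0$, depending only on $L,B,m,d,\epsilon,V,\eta$, such that the following holds. Every $(L,B)$-network $f_S$ with $m$ outputs has a set $\mathbb I$ of at most $k$ neurons for which every 1-Lipschitz, $\beta$-smooth $f_T:\mathbb R^n\to\mathbb R^d$ satisfies*
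$$\Pr\big[\mathrm{Adv}(x)\le\mathrm{Know}(\mathbb I)+\eta\big]\ge1-\eta.$$
*In particular, $\mathrm{Know}(\mathbb I)\ge\mathbb E\,\mathrm{Adv}-2\eta$.*

The set $\mathbb I$ is chosen before the target, and there is no threshold that the transfer must exceed beyond the error $\eta$. The theorem also controls upper quantiles. With $\eta=0.01$, if attacks achieve a normalized squared effect $\gamma$ on just two percent of inputs, then one affine head explains gradient energy at least $\gamma-0.01$ over the whole distribution.

Small $\beta$ does not make the target close to linear. The function $n^{-1/2}\sum_i\cos x_i$ is 1-Lipschitz and $n^{-1/2}$-smooth. Under Gaussian inputs it has constant variance and is uncorrelated with every linear function. More generally, a smooth one-hidden-layer network with bounded first-layer norm and readout weights $O(N^{-1/2})$ is $O(N^{-1/2})$-smooth.

For a scalar target, the result takes the form of Theorem 1 of Liang et al. (2020), with $\tau_2$ removed and with a vector-valued source allowed.

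**Corollary 1.** *In Theorem 1, let $d=1$.*

*(a) We have*
$$\min_{g\text{ affine}}\mathcal E(f_T-g\circ\phi_{\mathbb I})\le\mathbb E\big[(1-\tau_1(x))|\nabla f_T(x)|^2\big]+2\eta+\Pr\big[\|\nabla f_S\|<1/V\big].$$

*(b) If $f_T=\Psi\circ f_S$ for a $C^1$ function $\Psi$ with $|\nabla\Psi|\le V\sqrt\eta$, then this minimum is at most $2\eta$.*

Since $V$ is a free parameter, part (b) covers any fixed Lipschitz constant. Thus a sufficiently smooth concept that is a nonlinear function of the output is nearly a linear function of a few neurons.

We next pass from gradients to prediction loss. For Gaussian data, let
$$O_tF(x)=\mathbb E_{\xi\sim N(0,I)}F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big)$$
be the average of a feature over noisy copies of the input.

**Theorem 2.** *In Theorem 1, put $\gamma=\mathbb E\,\mathrm{Adv}-2\eta$.*

*(a) Some affine $g$ satisfies $\mathbb E|f_T-g\circ\phi_{\mathbb I}|^2\le\mathcal E(f_T)-\gamma$.*

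*(b) Suppose that $\mathcal D=N(0,I)$ and $\gamma>0$, and let $\mathcal H=\mathcal E(f_T)+\mathbb E\|\nabla^2f_T\|_F^2$. For some $t>0$ and some affine $g$,*
$$\mathbb E|f_T-g(\phi_{\mathbb I},O_t\phi_{\mathbb I})|^2\le\mathbb E|f_T-\mathbb Ef_T|^2-\frac{\gamma^2}{16\mathcal H}.$$

Part (a) is useful when transfer is strong. Part (b) gives a gain over the constant predictor for every positive $\gamma$. If the target is an $(L,B)$-network with smooth neurons, $\mathcal H$ is bounded in terms of $L,B,d$.

Without small $\beta$, the target output need not be linearly predictable (Section 4). When the target is a norm-bounded network, aligned attacks still force aligned hidden features. For sets $\mathbb I_S,\mathbb I_T$ of source and target neurons, define their *canonical correlation* by
$$\rho=\sup\{\mathcal E(F,F'):\ F,F'\text{ probes on }\mathbb I_S,\mathbb I_T\text{ respectively},\ \mathcal E(F),\mathcal E(F')\le1\}.$$

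**Theorem 3.** *For every $\eta\in(0,1)$ there is $k$, depending only on $L,B,m,d,\epsilon,V,\eta$, such that any two $(L,B)$-networks $f_S,f_T$ have sets $\mathbb I_S,\mathbb I_T$ of at most $k$ neurons with the following property. With probability at least $1-\eta$,*
$$|\langle\delta,\delta'\rangle|\le\rho\,|\delta|\,|\delta'|+\eta\epsilon^2\qquad\text{for all }\delta\in\mathbb A_{f_S}(x),\ \delta'\in\mathbb A_{f_T}(x).$$
*On this event, $\sqrt{\tau_1(x)}\le\rho+\eta$ whenever both gradients have spectral norm at least $1/V$.*

The bound on $k$ is essential to this statement. Two wide first layers typically both span all linear functions, so unrestricted probes would have $\rho=1$.

### 3.3 An Explicit Measurement of Shared Features

The value of $k$ in the preceding proofs is very large, so those theorems are best read as statements about wide networks in high dimension. For smooth activations there is also an explicit bound. Let $z_i$ and $z_j'$ be the pre-activations of source and target, and put
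$$\kappa=\max_{i,j}|\mathcal E(z_i,z'_j)|.$$

**Theorem 4.** *Let $f_S,f_T$ be $(L,B)$-networks with smooth neurons, and let $C=\big(8(1+\epsilon)L^3B^{2L+1}\big)^{2L-2}$. For every pair of neurons,*
$$\Big\|\sup_{|\xi|,|\xi'|\le\epsilon}\big|\langle\nabla z_i(x+\xi),\nabla z'_j(x+\xi')\rangle\big|\Big\|_2\le C\kappa.$$
*Consequently,*
$$\mathbb E\,\mathrm{Adv}\le md\,V^2C^2\kappa^2,\qquad\mathbb E\big[\tau_1(x)\|\nabla f_S\|^2\|\nabla f_T\|^2\big]\le md\,C^2\kappa^2.$$

For a given pair of neurons, the inner product of gradients can be large at most inputs and still have mean zero. The theorem says that some other pair must then have a substantial mean. A fixed positive amount of transfer therefore forces a fixed positive value of $\kappa$, whatever the widths.

## 4 Synthetic Examples

All examples use standard Gaussian inputs, and output neurons have the identity activation.

**The leading constant is optimal.** Let $f_S=\langle w,x\rangle$ be a single neuron and let $f_T=\langle w',x\rangle$, where $w,w'$ are unit vectors. Then $\mathrm{Adv}$, $\mathrm{Know}$, $\tau_1$ and $\rho^2$ all equal $\langle w,w'\rangle^2$.

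**Hidden layers and target smoothness are needed.** Let $f_S=\cos x_1$ and $f_T=x_1$. Then $\tau_1=1$, but $\mathcal E(f_S,f_T)=0$ by parity, so a head on the output explains nothing. Now exchange the two functions, taking the source to be the single neuron $x_1$. Again $\tau_1=1$, while $\mathrm{Know}=0$. Thus Theorem 1 needs a restriction on the target.

**One large singular value breaks Theorem 1.** On $\mathbb R^{n+1}$, with $n$ even, take
$$f_T=\frac1{\sqrt n}\sum_{i=1}^n(-1)^i\cos x_i,\qquad f_S=\frac1{2\sqrt n}\sum_{i=1}^n(-1)^i\big(\sin(x_0+x_i)+\sin(x_0-x_i)\big)=f_T\sin x_0.$$
The target is 1-Lipschitz and $n^{-1/2}$-smooth. The source has $\|W\|\le1$ and $U^\top U=\mathrm{diag}(2n,2,\dots,2)$. Every source feature is odd under $x\mapsto-x$ and the target is even. Hence $\mathrm{Know}=0$ even when all neurons are used.

Attacks nevertheless transfer. By Chebyshev's inequality, $|f_T|\le1$ with probability at least $1/2$, and this event is independent of $x_0$. On it, $|\nabla f_S|\le1$, so $\epsilon\nabla f_S\in\mathbb A_{f_S}(x)$. Moreover $\langle\nabla f_S,\nabla f_T\rangle=|\nabla f_T|^2\sin x_0$, and $|\nabla f_T|^2\to\mathbb E\sin^2x_1>0$ in probability. Therefore $\mathbb E\,\mathrm{Adv}$ stays bounded away from zero as $n\to\infty$.

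**Noise is needed in Theorem 2(b).** Let $f_S=n^{-1/2}\sum_i\cos x_i$ and $f_T=n^{-1/2}\sum_i\psi(x_i)$. Here $\psi(t)=(\cos2t-c\cos t)/4$, with $c\approx1.13$ chosen so that $\psi$ is uncorrelated with $\cos t$. All source features are uncorrelated with $f_T$, so no affine head on them beats a constant.

For $s>0$ and standard Gaussian $t$, the ratio of $\mathbb E[s\sin(st)\sin t]$ to the positive number $\mathrm{Cov}(\cos st,\cos t)$ is $s\coth(s/2)$. This ratio differs at $s=1$ and $s=2$. Hence $\langle\nabla f_S,\nabla f_T\rangle$ converges to a nonzero constant, and $\mathbb E\,\mathrm{Adv}$ again stays bounded away from zero.

## 5 Conclusion

For norm-bounded networks and data satisfying a Poincaré inequality, gradient attacks transfer only when hidden features are shared. For sufficiently smooth targets, the transfer of attacks bounds from below what a sparse affine head explains, with the optimal leading constant.

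The constants grow rapidly with depth and norm, and the head may need neurons from several layers. We do not treat gradient-sign attacks or attention layers. It remains open whether $k$ can be taken polynomial in $1/\eta$.

## A Backpropagation and Its Moments

A *gate matrix* is a diagonal $N\times N$ matrix $G$ with entries $G_i\in[-1,1]$. Define
$$R_G=(I-WG)^{-1}=\sum_{t=0}^{L-1}(WG)^t,\qquad P_G=R_GW,\qquad J_G=R_GU.$$
Each has spectral norm at most $\Lambda:=LB^L$, and $R_G=I+P_GG$. The entry $(P_G)_{ij}$ vanishes unless $\ell(j)<\ell(i)$. It depends only on the gates in layers strictly between $\ell(j)$ and $\ell(i)$. The resolvent identity gives
$$P_{G'}-P_G=P_G(G'-G)P_{G'},\qquad J_{G'}-J_G=P_G(G'-G)J_{G'}.\tag{2}$$

Let $D(x)$ be the gate matrix with entries $\sigma_i'(z_i(x))$. Row $i$ of $J_{D(x)}$ is $\nabla z_i(x)^\top$, and $\nabla a_i=D_i\nabla z_i$. Taking the difference quotients of the activations as gates gives $z(x')-z(x)=J_G(x'-x)$. Hence $z$ is $\Lambda$-Lipschitz.

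A field of gate matrices is *$K$-Lipschitz* if $\|G(x)-G(x')\|_F\le K|x-x'|$. For such a field, almost everywhere and for every unit vector $e$, (2) gives
$$\partial_eP_G=P_G(\partial_eG)P_G,\qquad\partial_eJ_G=P_G(\partial_eG)J_G,\qquad\|\partial_eG\|_F\le K.\tag{3}$$

The first lemma is standard (see Aida & Stroock, 1994).

**Lemma 1.** *If $F$ is bounded and Lipschitz and $q\ge2$, then $\|F-\mathbb EF\|_q\le q\|\nabla F\|_q$.*

*Proof.* Assume $\mathbb EF=0$. Apply (1) to $|F|^{q/2}$, and then use Cauchy–Schwarz:
$$\mathbb E|F|^q\le\tfrac{q^2}4\,\mathbb E\big[|F|^{q-2}|\nabla F|^2\big]+\mathbb EF^2\;\mathbb E|F|^{q-2}.$$
By (1) and Hölder's inequality, the right side is at most $(q^2/4+1)\|F\|_q^{q-2}\|\nabla F\|_q^2$. Finally, $q^2/4+1\le q^2$. ∎

Each row of $P_G$ has bounded Euclidean norm at every input. This alone would allow its mass to sit on a different neuron for each input. The next lemma rules that out.

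**Lemma 2.** *Let $G$ be a $K$-Lipschitz gate field with $K\ge1$. Put $P=P_G$, $Q=4L$ and $\mu=QK\Lambda$. For $1\le r<L$,*
$$\pi_r:=\max_i\Big(\sum_{j:\,\ell(j)=\ell(i)-r}\|P_{ij}\|_{Q/r}^2\Big)^{1/2}\le\Lambda\mu^{r-1}.$$
*In particular, $\sum_j\|P_{ij}\|_4^2\le A_K^2$ for every $i$, where $A_K=\sqrt L\,\Lambda\mu^L$.*

*Proof.* For $r=1$ the entries are the constants $W_{ij}$, so $\pi_1\le\Lambda$. Let $r\ge2$ and $\ell(j)=\ell(i)-r$. By (3) and Cauchy–Schwarz,
$$|\nabla P_{ij}|^2\le K^2\sum_pP_{ip}^2P_{pj}^2.$$
Apply the triangle inequality in $L^{Q/(2r)}$ and then Hölder's inequality:
$$\|\nabla P_{ij}\|_{Q/r}^2\le K^2\sum_{s=1}^{r-1}\ \sum_{p:\,\ell(p)=\ell(i)-s}\|P_{ip}\|_{Q/s}^2\,\|P_{pj}\|_{Q/(r-s)}^2.$$
Summing over $j$ gives at most $K^2\sum_{s=1}^{r-1}\pi_s^2\pi_{r-s}^2$. Also $\sum_j(\mathbb EP_{ij})^2\le\Lambda^2$. Lemma 1 and induction now give
$$\pi_r\le\Lambda+\frac{QK}r\Big(\sum_{s=1}^{r-1}\pi_s^2\pi_{r-s}^2\Big)^{1/2}\le\Lambda+\frac{\sqrt{r-1}}r\Lambda\mu^{r-1}\le\Lambda\mu^{r-1},$$
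because $\sqrt{r-1}/r\le1/2$ and $\mu\ge2$. The last assertion follows from $Q/r\ge4$. ∎

## B Proof of Proposition 1

We first replace the ReLU gates by Lipschitz gates. This changes only the backward pass, and the features $z,a$ stay as they are. A *mask* is a diagonal matrix with entries in $\{0,1\}$.

**Lemma 3.** *For every $\omega>0$ there is $K=K(L,B,\omega)\ge1$ such that every $(L,B)$-network has a $K$-Lipschitz gate field $H$ and indicator functions $\chi_j$ with the following properties. For all $x,x'$ and $j$,*
$$|D_j(x')-H_j(x)|\le\chi_j(x)+(K/\Lambda)\,|z_j(x')-z_j(x)|.\tag{4}$$
*For every mask $M$ and every neuron $i$,*
$$\mathbb E\sum_j(P_{MH})_{ij}^2\,\chi_j\le\omega^2.\tag{5}$$

*Proof.* For a smooth neuron set $H_j=D_j$ and $\chi_j=0$. For a ReLU neuron in layer $l$ set
$$H_j=\min\{1,\max\{0,z_j/t_l\}\},\qquad\chi_j=\mathbf 1\{|z_j|\le t_l\}.$$
We choose $t_L,\dots,t_1>0$ in that order.

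For $j$ in layer $l$, the entry $(P_{MH})_{ij}$ is unchanged if all gates in layers at most $l$ are set to zero. The resulting field is $K_l$-Lipschitz, where $K_l=\Lambda\max\{B,1/t_{l+1},\dots,1/t_L\}$. By Cauchy–Schwarz, non-degeneracy and Lemma 2,
$$\mathbb E\sum_{\ell(j)=l}(P_{MH})_{ij}^2\,\chi_j\le\sqrt{Bt_l}\sum_{\ell(j)=l}\|(P_{MH})_{ij}\|_4^2\le\sqrt{Bt_l}\,A_{K_l}^2.$$
Choose $t_l$ so that this is at most $\omega^2/L$. Summing over layers proves (5).

The field $H$ is $K$-Lipschitz for $K=K_0$. Inequality (4) is immediate for smooth neurons and when $\chi_j(x)=1$. In the remaining case $H_j(x)=D_j(x)$, and $D_j(x')\ne D_j(x)$ forces $|z_j(x')-z_j(x)|\ge t_l\ge\Lambda/K$. ∎

Next we stop backpropagation at a bounded set of neurons. The remaining gradient varies slowly and is close to the gradient of a probe.

**Lemma 4.** *For every integer $s\ge1$ and every $\omega>0$ there is an integer $\Phi(s,\omega)\ge s$, depending also on $L,B,\epsilon$, with the following property. Every set $\mathbb J$ of at most $s$ neurons of an $(L,B)$-network lies in a set $\mathbb J'$ of at most $\Phi(s,\omega)$ neurons for which the following holds.*

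*Let $M$ be the mask that vanishes exactly on $\mathbb J'$, and let $\zeta_i(x)^\top$ be row $i$ of $J_{MD(x)}$. For each $i\in\mathbb J$ there are a Lipschitz vector field $\psi_i$ with $|\psi_i|\le\Lambda$ and a probe $y_i$ on $\mathbb J'$ such that:*

1. *$\mathbb E\|\nabla\psi_i\|^2\le\omega^2$;*
2. *$\mathbb E\sup_{|x'-x|\le\epsilon}|\zeta_i(x')-\psi_i(x)|^2\le\omega^2$;*
3. *$\mathbb E|\nabla y_i-\psi_i|^2\le\omega^2$.*

*The probe $y_i$ uses only neuron $i$ and neurons that have a path to it.*

*Proof.* Apply Lemma 3 with $\omega_0=\omega/(2\Lambda)$ to obtain $H,\chi,K$, and let $A=A_K$.

*Thresholds.* Choose $\theta_1>0$ with
$$\Lambda K(1+\epsilon)\sqrt{A\theta_1}\le\omega/2.$$
Given $\theta_l$, put $N_l=\lceil s(1+A^2/\theta_l^2)\rceil$ and choose $0<\theta_{l+1}\le\theta_l$ with
$$N_lK^2\Lambda^2A\,\theta_{l+1}\le\omega_0^2/L.\tag{6}$$
None of these numbers depends on the network.

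*The set.* Write $P=P_{MH}$. We construct $\mathbb J'$, and hence $M$, from layer $L$ downward. When we reach layer $l$, the entries $P_{ij}$ with $\ell(j)=l$ are already determined. We put such a neuron $j$ in $\mathbb J'$ if $j\in\mathbb J$, or if $\|P_{ij}\|_4>\theta_l$ for some $i\in\mathbb J$.

Lemma 2, applied to the final field $MH$, shows that layer $l$ contributes at most $N_l$ neurons. We may therefore take $\Phi=\sum_lN_l$.

Fix $i\in\mathbb J$ and let
$$\bar P_l=\max\{|P_{ij}|:\ j\notin\mathbb J',\ \ell(j)\ge l\},$$
with an empty maximum equal to zero. Each entry in this maximum has $\|P_{ij}\|_4\le\theta_l$. Bounding the maximum of fourth powers by their sum gives $\mathbb E\bar P_l^4\le\theta_l^2A^2$. Hence
$$\mathbb E\bar P_l^2\le A\theta_l.\tag{7}$$
Let $\psi_i^\top$ be row $i$ of $J_{MH}$, and define
$$y_i=z_i-\sum_{j\in\mathbb J'}(\mathbb EP_{ij})\,a_j.$$
The field $\psi_i$ is Lipschitz and bounded by $\Lambda$. The assertion about paths holds because $P_{ij}=0$ when there is no path from $j$ to $i$.

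*Property 1.* By (3), $\partial_e\psi_i=J_{MH}^\top c$, where $c_j=P_{ij}M_j\partial_eH_j$. Since $|c|\le K\bar P_1$, we have $\|\nabla\psi_i\|\le\Lambda K\bar P_1$. Now use (7) and the choice of $\theta_1$.

*Property 2.* Apply (2) with $G=MH(x)$ and $G'=MD(x')$. By (4) and $|z(x')-z(x)|\le\Lambda\epsilon$,
$$|\zeta_i(x')-\psi_i(x)|\le\Lambda\Big(\sum_{j\notin\mathbb J'}P_{ij}^2\,|D_j(x')-H_j(x)|^2\Big)^{1/2}\le\Lambda\Big(\sum_jP_{ij}^2\chi_j\Big)^{1/2}+\Lambda K\epsilon\bar P_1.$$
Here $P$, $\chi$ and $\bar P_1$ are evaluated at $x$, so the last bound does not depend on $x'$. By (5) and (7), each of its two terms has $L^2$ norm at most $\omega/2$.

*Property 3.* Apply (2) with $G=MH$ and $G'=D$, noting that $D-MH=(I-M)D+M(D-H)$. This gives
$$\nabla y_i-\psi_i=\sum_{j\in\mathbb J'}(P_{ij}-\mathbb EP_{ij})\nabla a_j+\sum_{j\notin\mathbb J'}P_{ij}(D_j-H_j)\nabla z_j.$$
By (4) with $x'=x$ and by (5), the second sum has $L^2$ norm at most $\Lambda\omega_0$. Since $\|\nabla a\|\le\Lambda$, the first has $L^2$ norm at most $\Lambda(\sum_{j\in\mathbb J'}\mathrm{Var}\,P_{ij})^{1/2}$.

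Let $j$ lie in layer $l$. The masked gates are constant and the columns of $P$ have norm at most $\Lambda$. Thus (1), (3) and (7) give
$$\mathrm{Var}\,P_{ij}\le K^2\,\mathbb E\sum_{p\notin\mathbb J',\ \ell(p)>l}P_{ip}^2P_{pj}^2\le K^2\Lambda^2A\,\theta_{l+1}.$$
By (6), these variances sum over $j\in\mathbb J'$ to at most $\omega_0^2$. Therefore $\|\nabla y_i-\psi_i\|_2\le2\Lambda\omega_0=\omega$. ∎

*Proof of Proposition 1.* Let $\alpha\in(0,1)$, to be fixed at the end, and let $r_*=\lceil\alpha^{-2}\rceil$. Constants in $O(\cdot)$ depend only on $\Lambda$ and $V$.

*Step 1: nested sets.* Let $\mathbb I_0$ be the set of output neurons and $s_0=m$. For $0\le r<r_*$, apply Lemma 4 to $\mathbb I_r$ with $s=s_r$ and $\omega_r=\alpha^3/s_r$. Call the resulting set $\mathbb I_{r+1}$ and its mask $M_r$, and put $s_{r+1}=\Phi(s_r,\omega_r)$. Set
$$\mathbb I=\mathbb I_{r_*},\qquad k=s_{r_*},\qquad\beta=\alpha^3/k.$$
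At stage $r$, let $Z_r$ and $\Psi_r$ be the matrices with rows $\zeta_i^\top$ and $\psi_i^\top$ for $i\in\mathbb I_r$. Let $Y_r$ be the vector of the probes $y_i$. Both matrices consist of rows of some $J_G$, so their spectral norms are at most $\Lambda$.

*Step 2: typical inputs.* Consider the three random variables
$$\sup_{|x'-x|\le\epsilon}\|Z_r(x')-\Psi_r(x)\|_F,\qquad\|\Psi_r\Psi_r^\top-\mathbb E\Psi_r\Psi_r^\top\|_F,\qquad|\Psi_r\nabla h-\mathbb E\Psi_r\nabla h|.\tag{8}$$
By Property 2, the first has $L^2$ norm at most $\sqrt{s_r}\,\omega_r\le\alpha^3$. By (1) and Property 1,
$$\mathrm{Var}\langle\psi_i,\psi_j\rangle\le(2\Lambda\omega_r)^2,\qquad\mathrm{Var}\langle\psi_i,\nabla h\rangle\le(\omega_r+\Lambda\beta)^2.$$
Summing over entries shows that the other two have $L^2$ norms at most $2\Lambda\alpha^3$.

Call $x$ *good* if all three variables in (8) are at most $\alpha$ for every $r<r_*$. By Markov's inequality and a union bound, $x$ fails to be good with probability $O(r_*\alpha^4)=O(\alpha^2)$.

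*Step 3: choosing a stage.* Fix a good $x$ and an attack $\epsilon v$, with $v=\sum_\nu\nabla f(x_\nu)u_\nu$ as in Definition 2. Extend $u_\nu$ by zeros to a vector in $\mathbb R^N$ supported on $\mathbb I_0$, and put
$$c_\nu=R_{D(x_\nu)}^\top u_\nu.$$
These vectors do not depend on $r$, and $\sum_\nu|c_\nu|\le\Lambda V$.

Since $\mathbb I_0\subseteq\mathbb I_{r+1}$, we have $u_\nu=(I-M_r)u_\nu$. Using (2) and $R_D=I+P_DD$ at the point $x_\nu$, we obtain
$$u_\nu^\top J_D=u_\nu^\top\big(I+P_DD(I-M_r)\big)J_{M_rD}=c_\nu^\top(I-M_r)J_{M_rD}.\tag{9}$$
Let $e_r$ be the sum over $\nu$ of the Euclidean norms of $c_\nu$ restricted to $\mathbb I_{r+1}\setminus\mathbb I_r$. These sets are disjoint, so Cauchy–Schwarz gives
$$\sum_{r<r_*}e_r\le\sqrt{r_*}\,\Lambda V.$$
Given two attacks, we can therefore choose one stage $r$ at which both have $e_r\le2\Lambda V\alpha$.

*Step 4: the probes.* For the attack $v_i$, let $w_i$ be the restriction of its vector $\sum_\nu c_\nu$ to $\mathbb I_r$. Then $|w_i|\le\Lambda V$. In (9), discard the coordinates in $\mathbb I_{r+1}\setminus\mathbb I_r$ and replace $Z_r(x_\nu)$ by $\Psi_r(x)$. This gives
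$$|v_i-\Psi_r(x)^\top w_i|\le2\Lambda^2V\alpha+\Lambda V\alpha=O(\alpha).$$
Define $F_i=\langle w_i,Y_r\rangle$. Its coefficients $w_i$ are now fixed, and the expectations below are over a fresh input. Property 3 gives $\|\nabla F_i-\Psi_r^\top w_i\|_2\le\Lambda V\alpha^3$. Since $x$ is good,
$$\mathcal E(F_i,F_j)=w_i^\top\mathbb E[\Psi_r\Psi_r^\top]w_j+O(\alpha)=\langle\Psi_r(x)^\top w_i,\Psi_r(x)^\top w_j\rangle+O(\alpha)=\langle v_i,v_j\rangle+O(\alpha),$$
$$\mathcal E(F_i,h)=w_i^\top\mathbb E[\Psi_r\nabla h]+O(\alpha)=\langle\Psi_r(x)^\top w_i,\nabla h(x)\rangle+O(\alpha)=\langle v_i,\nabla h(x)\rangle+O(\alpha).$$
Choose $\alpha$ so that these errors and the failure probability are at most $\eta$.

Finally, suppose that the network has two disconnected parts and an attack uses only one. Its vectors $c_\nu$ are supported on that part. By the last assertion of Lemma 4, its probe uses only that part. ∎

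## C Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Proposition 1 to $f_S$ with accuracy $\eta_1=\eta/(4d)$, and decrease $\beta$ so that $\beta\epsilon\le\eta_1$. With probability at least $1-\eta$, its conclusion holds for all $d$ coordinates of $f_T$. Fix such an $x$, an attack $\epsilon v\in\mathbb A_{f_S}(x)$ and a coordinate $h$.

Take $v_1=v_2=v$ and $F=F_1$. Put $c=\langle v,\nabla h(x)\rangle\in[-1,1]$. Since $|v|\le1$,
$$\mathcal E(h)-\mathcal E(h-cF)=2c\,\mathcal E(F,h)-c^2\mathcal E(F)\ge2c^2-2\eta_1-c^2(1+\eta_1)\ge c^2-3\eta_1.\tag{10}$$
The quotient $(h(x+\epsilon v)-h(x))/\epsilon$ lies in $[-1,1]$ and is within $\beta\epsilon/2$ of $c$. Its square is therefore at most $c^2+\eta_1$.

The probes $cF$ for the $d$ coordinates together form an affine head on $\phi_{\mathbb I}$. Summing over coordinates gives
$$|f_T(x+\epsilon v)-f_T(x)|^2/\epsilon^2\le\mathrm{Know}(\mathbb I)+4d\eta_1=\mathrm{Know}(\mathbb I)+\eta.$$
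Take the supremum over attacks. The bound in expectation follows from $\mathrm{Adv}\le1$ and $\mathrm{Know}\ge0$. ∎

*Proof of Corollary 1.* By (10), with probability at least $1-\eta$,
$$\langle v,\nabla f_T(x)\rangle^2\le\mathrm{Know}(\mathbb I)+\eta\qquad\text{for all }\epsilon v\in\mathbb A_{f_S}(x).\tag{11}$$

For (a), take $v=v_{f_S}(x)$ whenever $\|\nabla f_S(x)\|\ge1/V$. The left side of (11) is then $\tau_1(x)|\nabla f_T(x)|^2$. This quantity is always at most one, so
$$\mathbb E\big[\tau_1|\nabla f_T|^2\big]\le\mathrm{Know}(\mathbb I)+2\eta+\Pr\big[\|\nabla f_S\|<1/V\big].$$
Substitute the definition of $\mathrm{Know}$.

For (b), we have $\nabla f_T=\nabla f_S\,\nabla\Psi(f_S)$ almost everywhere. Where $|\nabla f_T|^2\ge\eta$, the vector $v=\nabla f_T/|\nabla f_T|$ is therefore admissible in (11). Hence $|\nabla f_T|^2\le\mathrm{Know}(\mathbb I)+\eta$ with probability at least $1-\eta$, the case $|\nabla f_T|^2<\eta$ being trivial. Taking expectations gives $\mathcal E(f_T)-\mathrm{Know}(\mathbb I)\le2\eta$. ∎

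## D Proof of Theorem 2

Let $F=g\circ\phi_{\mathbb I}$ minimize $\mathcal E(f_T-F)$, and write $\mathcal K=\mathrm{Know}(\mathbb I)\ge\gamma$. Since $F$ is an orthogonal projection for $\mathcal E$,
$$\mathcal E(F)=\mathcal E(F,f_T)=\mathcal K.$$

For (a), choose the constant term of $g$ so that $f_T-F$ has mean zero, and apply (1) to each coordinate.

For (b), let $F=\sum_jF_j$ and $f_T=\sum_jf_j$ be the Hermite expansions, grouped by degree. We use the standard identities
$$O_tF_j=e^{-jt}F_j,\qquad\mathcal E(F,f_T)=\sum_jj\,\mathbb E\langle F_j,f_j\rangle,\qquad\mathcal H=\sum_jj^2\|f_j\|_2^2.$$
The function $Y=F-O_tF$ has mean zero and is linear in $(\phi_{\mathbb I},O_t\phi_{\mathbb I})$. For $s\ge0$ we have $(1-e^{-s})^2\le s$ and $|1-e^{-s}-s|\le s^{3/2}$. These inequalities and Cauchy–Schwarz give
$$\|Y\|_2^2\le t\mathcal K,\qquad\mathbb E\langle Y,f_T\rangle\ge t\mathcal K-t^{3/2}\sqrt{\mathcal K\mathcal H}.$$
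For $t=\mathcal K/(4\mathcal H)$, the last expression equals $t\mathcal K/2$. Thus
$$\mathbb E|f_T-\mathbb Ef_T-Y/2|^2\le\mathbb E|f_T-\mathbb Ef_T|^2-\frac{t\mathcal K}2+\frac{t\mathcal K}4=\mathbb E|f_T-\mathbb Ef_T|^2-\frac{\mathcal K^2}{16\mathcal H}.\qquad∎$$

To check the remark after the theorem, suppose that the target is an $(L,B)$-network with smooth neurons. By (3), the Hessian of output $i$ is the product of $J_D^\top$, the diagonal matrix formed from row $i$ of $P_D$, and the Jacobian of the gate vector. These have spectral norm at most $\Lambda$, Frobenius norm at most $\Lambda$, and spectral norm at most $B\Lambda$, respectively. Hence $\mathcal H\le d(1+B^2\Lambda^6)$.

## E Proof of Theorem 3

Placed side by side, the two networks form an $(L,2B)$-network with $m+d$ outputs. An attack on either is an attack on the combined network. Apply Proposition 1 with $h=0$ and accuracy $\eta_1=(\eta/3)^2$, and split the resulting set into its source part $\mathbb I_S$ and its target part $\mathbb I_T$.

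On the event of that proposition, let $\delta=\epsilon v_1$ and $\delta'=\epsilon v_2$. The probe $F_1$ uses only $\mathbb I_S$, and $F_2$ uses only $\mathbb I_T$. Since $\rho,|v_1|,|v_2|\le1$,
$$|\langle v_1,v_2\rangle|\le\rho\sqrt{\mathcal E(F_1)\mathcal E(F_2)}+\eta_1\le\rho\sqrt{|v_1|^2|v_2|^2+3\eta_1}+\eta_1\le\rho|v_1||v_2|+\eta.$$
Multiply by $\epsilon^2$. The statement about $\tau_1$ is the case of the two virtual adversarial attacks. ∎

## F Proof of Theorem 4

Both true gate fields are $K$-Lipschitz with $K=B\Lambda$. Let $Q=4L$ and $\mu=QK\Lambda$. Write $P,J$ for $P_D,J_D$ in the source, and use primes for the target. Put
$$\Gamma(\xi,\xi')=J(x+\xi)J'(x+\xi')^\top,\qquad\Gamma=\Gamma(0,0),\qquad\Gamma^*_{ij}=\sup_{|\xi|,|\xi'|\le\epsilon}|\Gamma(\xi,\xi')_{ij}|.$$
With $P,P'$ evaluated at $x$, define
$$X_{ij}=\Big(\sum_pP_{ip}^2(\Gamma^*_{pj})^2\Big)^{1/2}+\Big(\sum_p(P'_{jp})^2(\Gamma^*_{ip})^2\Big)^{1/2}.$$

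By (3), $\partial_e\Gamma=P(\partial_eD)\Gamma+\Gamma(\partial_eD')P'^\top$. Cauchy–Schwarz then gives $|\nabla\Gamma_{ij}|\le KX_{ij}$. By (2),
$$\Gamma(\xi,\xi')=\Gamma+P\,\big(D(x+\xi)-D(x)\big)\,\Gamma(\xi,\xi')+\Gamma(0,\xi')\,\big(D'(x+\xi')-D'(x)\big)\,P'^\top.$$
Both gate differences have Frobenius norm at most $K\epsilon$, so $\Gamma^*_{ij}\le|\Gamma_{ij}|+K\epsilon X_{ij}$. Since $|\mathbb E\Gamma_{ij}|\le\kappa$, Lemma 1 gives, for $q\ge2$,
$$\|\Gamma^*_{ij}\|_q\le\kappa+(1+\epsilon)\,qK\,\|X_{ij}\|_q.\tag{12}$$

For $2\le r\le2L$, let $\gamma_r$ be the maximum of $\|\Gamma^*_{ij}\|_{Q/r}$ over pairs with $\ell(i)+\ell(j)=r$. First-layer gradients are constant, so $\gamma_2\le\kappa$.

Let $r\ge3$. Group the terms of $X_{ij}$ by the number $s$ of layers between $p$ and $i$, or between $p$ and $j$. Apply the triangle inequality in $L^{Q/(2r)}$, Hölder's inequality with exponents $Q/s$ and $Q/(r-s)$, and Lemma 2. This gives
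$$\|X_{ij}\|_{Q/r}\le2\sum_{s=1}^{r-2}\Lambda\mu^{s-1}\gamma_{r-s}.$$
Put $\lambda=2(1+\epsilon)\mu\ge8$. Then (12) yields
$$\gamma_r\le\kappa+\frac{2(1+\epsilon)}r\sum_{s=1}^{r-2}\mu^s\gamma_{r-s}\le\kappa+\frac23\sum_{s=1}^{r-2}(\lambda/2)^s\gamma_{r-s}.$$
By induction, $\gamma_r\le\kappa+\frac23\kappa\lambda^{r-2}\le\kappa\lambda^{r-2}$. Since $Q/r\ge2$ and $\lambda^{2L-2}=C$, this proves the first assertion.

Let $\Gamma^*_{\rm out}$ be the $m\times d$ block of $\Gamma^*$ indexed by the outputs. Then $\mathbb E\|\Gamma^*_{\rm out}\|_F^2\le md\,C^2\kappa^2$. For an attack $\delta$ as in Definition 2,
$$|f_T(x+\delta)-f_T(x)|\le\epsilon\sum_\nu\int_0^1\big|\nabla f_T(x+t\delta)^\top\nabla f_S(x_\nu)u_\nu\big|\,dt\le\epsilon V\|\Gamma^*_{\rm out}\|_F.$$
This gives the bound on $\mathbb E\,\mathrm{Adv}$.

Finally, $\|\nabla f\|\,v_f=\nabla f\,u$ for some unit vector $u$. Therefore
$$\sqrt{\tau_1(x)}\,\|\nabla f_S\|\,\|\nabla f_T\|\le\|\nabla f_S^\top\nabla f_T\|\le\|\Gamma^*_{\rm out}\|_F.$$
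Squaring and taking expectations gives the remaining bound. ∎
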